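# Equilibrium policies for time-inconsistent recursive stochastic control: a pointwise maximum principle without regularity in the initial pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-inconsistent recursive stochastic control problems in which each initial pair $(t,x)$ has its own cost, given by a Lipschitz backward equation with $C^2$ data. A Borel feedback policy of linear growth, with a well-posed closed-loop equation, is tested against open-loop spike variations. We prove that equilibrium at $(t,x)$ is equivalent to the minimization of a deterministic second-order Hamiltonian, with no assumption on how the cost depends on $(t,x)$. The equivalence holds wherever the policy is continuous in mean along its own trajectory and the noise is nondegenerate. The first condition holds at almost every point of every trajectory. The second means nonzero volatility at the point itself for a scalar state, and local uniform ellipticity in higher dimension. For a scalar state, volatility locally bounded away from zero and costs continuous in $(t,x)$, a policy is an equilibrium everywhere if and only if the Hamiltonian condition holds almost everywhere. An example with a smooth policy shows that the principle can fail on a set of positive measure where the volatility vanishes.

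**Keywords:** equilibrium policy, maximum principle, measurable feedback, recursive utility, time-inconsistency.

**2020 MSC:** 60H30, 60J60, 91A23, 93E20.

## Introduction

This paper concerns recursive stochastic control problems in which the decision maker at time $t$ and state $x$, the *self* $(t,x)$, ranks controls by a criterion of her own. A plan that is optimal for one self need not be optimal for later ones. Following Strotz (1955) and Ekeland and Pirvu (2008), one therefore looks for policies that no self can improve, to first order, by deviating for a short time. Our deviations are open-loop spike variations, as in Hu et al. (2012).

Mastrogiacomo and Tarsia (2023) formulated a maximum principle for such policies, based on the variational analysis of Hu (2017). Their Theorem 1 states that a measurable feedback policy is an equilibrium exactly when it minimizes a second-order Hamiltonian, evaluated at time $t$ along the adjoint processes of the self $(t,x)$. This Hamiltonian contains the initial values $\bar Z(t;t)$ and $q(t;t)$ of two martingale integrands, and the deterministic form of their condition assumes that these values are constants.

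A martingale integrand, however, is defined only for almost every time. For each self, Lebesgue's differentiation theorem leaves an exceptional set of times, and this set may contain the one time that matters to her. Theorem 3 below shows that the difficulty is real: under the hypotheses of that paper, the pointwise condition need not be sufficient.

Several ways around the difficulty are known. Hu et al. (2017) use the linear-quadratic structure. Yan and Yong (2019) keep a limit in the characterization. Alia (2020) obtains a sufficient condition from classical solutions of a system of integro-partial differential equations. The closest general result is Theorem 4.4 of Hamaguchi (2021). It gives a necessary and sufficient condition when the cost is continuously differentiable in the initial time, and it constructs the diagonal of $q$ by comparing neighbouring selves. Hamaguchi also allows non-Markovian controls, degenerate noise and Volterra costs, which are outside our scope.

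For the different notion of equilibrium with closed-loop deviations, Possamaï and Rodriguez Polo (2026) treat state-dependent preferences and prove necessity under smoothness of the value functions. Existence results for that notion are in Wang et al. (2026) and Lü et al. (2026).

Our approach does not compare selves. We show that, for a feedback policy and nondegenerate noise, the exceptional set can be chosen independently of the cost. Outside it, the martingale integrands attached to *every* cost have deterministic initial values. The proof is a probabilistic version of the perturbation method of Caffarelli (1989), whose parabolic form is due to Wang (1992). In higher dimension, the compactness that the method needs comes from Krylov and Safonov (1979). For a scalar state we obtain it from the crossing of paths, which allows the volatility to vanish arbitrarily close to the point considered. Crossing arguments are a familiar tool for one-dimensional diffusions; see Hobson (1998) and Lowther (2009).

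Under the standing assumptions of Section 2, we prove the following.

- At every *regular point*, equilibrium is equivalent to a deterministic pointwise minimum condition (Theorem 1). The cost may depend on the initial time and state in an arbitrary, even non-measurable, way. The state, the noise and the utility may be multidimensional, and the control domain need not be convex.
- Regularity depends only on the dynamics and the policy. For a scalar state, almost every point of a trajectory at which the volatility is nonzero is regular. In any dimension, almost every point of an open region of local uniform ellipticity is regular (Proposition 1).
- For a scalar state, volatility locally bounded away from zero and continuously varying preferences, equilibrium at every point is equivalent to the minimum condition at almost every point (Theorem 2). This covers the discontinuity points of the policy.
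- Nondegeneracy cannot be omitted, even for a smooth policy and even up to null sets (Theorem 3).

Section 1 fixes the notation and Section 2 states the problem. Section 3 collects preliminary facts. Section 4 contains the three theorems, whose technical lemmas are proved in Appendices A and B. Section 5 treats a portfolio problem, and Section 6 lists open questions.

## 1. Notation

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space. A process started at time $t$ is always progressively measurable for the completed filtration $(\mathcal F_s)_{s\ge t}$ generated by $W(s)-W(t)$.

- $\|\cdot\|_k$ is the norm of $L^k(\Omega)$, and $|A|$ is the Lebesgue measure of a set $A$.
- The columns of a matrix $\sigma$ are $\sigma^j$. Terms carrying the index $j$ of the noise are summed over $j=1,\dots,d$, unless $j$ also appears on the left-hand side.
- For a symmetric bilinear map $P$, we write $P[\xi]=P[\xi,\xi]$.
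- For $\zeta=(t,x)$, we set $\mathcal C_r(\zeta)=[t,t+r^2)\times\{y:|y-x|<r\}$. Its closure is $\bar{\mathcal C}_r(\zeta)$.
- Given $t$, the symbol $\nu_\varepsilon$ denotes the probability measure $\varepsilon^{-1}ds\otimes d\mathbf P$ on $[t,t+\varepsilon]\times\Omega$.

## 2. Problem formulation

Let $U$ be a nonempty Borel subset of a Euclidean space, and let $I\subseteq\mathbb R^n$ be open. The state equation is
$$dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dW(s),\qquad X(t)=x. \tag{1}$$

**Assumption 1.** The maps $b,\sigma$ on $[0,T]\times\mathbb R^n\times U$ are uniformly continuous on bounded sets and have at most linear growth in $(x,u)$. They are $C^2$ in $x$, with bounded first and second derivatives.

**Definition 1 (Admissible control).** The class $\mathscr U[t,T]$ consists of the $U$-valued processes with $\operatorname{ess\,sup}_s\|u(s)\|_k<\infty$ for every $k<\infty$. A subset is *bounded* if each of these norms is bounded on it.

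**Definition 2 (Preference).** A *preference* is a triple of maps
$$f:[0,T]\times\mathbb R^n\times U\times\mathbb R^m\times\mathbb R^{m\times d}\to\mathbb R^m,\qquad h\in C^2(\mathbb R^n;\mathbb R^m),\qquad \gamma\in C^1(\mathbb R^m;\mathbb R).$$
The map $f(s,x,u,y,z)$ is uniformly continuous on bounded sets and $C^2$ in $(x,y,z)$, with derivatives $\mathrm Df$ and $\mathrm D^2f$. For some $L\ge1$,
$$|f_y|+|f_z|\le L,\qquad |f(s,x,u,0,0)|+|f_x|+|\mathrm D^2f|\le L(1+|x|+|u|)^L,$$
$$|h|+|h_x|+|h_{xx}|\le L(1+|x|)^L.$$

Each self $(t,x)\in[0,T)\times I$ has a preference, and **no relation between the preferences of different selves is assumed**. Her cost is $J(u;t,x)=\gamma(Y(t))$, where $X$ solves (1) and
$$dY=-f(s,X,u,Y,Z)\,ds+Z\,dW,\qquad Y(T)=h(X(T)). \tag{2}$$
Vector utilities cover mean–variance and higher-moment criteria: for $n=1$, take $f=0$ and $h(x)=(x,x^2,\dots,x^m)$.

**Assumption 2.** The policy $\Pi:[0,T]\times I\to U$ is Borel and has at most linear growth in $x$. Put $\bar b(s,x)=b(s,x,\Pi(s,x))$ and $\bar\sigma(s,x)=\sigma(s,x,\Pi(s,x))$. For every $\zeta=(t,x)\in[0,T)\times I$, the equation
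$$dX=\bar b(s,X)\,ds+\bar\sigma(s,X)\,dW,\qquad X(t)=x,$$
has a pathwise unique strong solution $X^\zeta$ with values in $I$.

When the initial pair is understood, we write $\bar X=X^\zeta$ and $\bar u(s)=\Pi(s,\bar X(s))$, and $(\bar Y,\bar Z)$ is the corresponding solution of (2). For $u\in\mathscr U[t,T]$, the *spike variation* $u^\varepsilon$ equals $u$ on $[t,t+\varepsilon]$ and equals the process $\bar u$ afterwards. It produces $(X^\varepsilon,Y^\varepsilon,Z^\varepsilon)$.

**Definition 3 (Equilibrium).** The policy $\Pi$ is an *equilibrium at* $(t,x)$ if
$$\liminf_{\varepsilon\downarrow0}\frac{J(u^\varepsilon;t,x)-J(\bar u;t,x)}{\varepsilon}\ge0 \tag{3}$$
for every $u\in\mathscr U[t,T]$. It is an *equilibrium policy* if this holds at every point of $[0,T)\times I$.

*Remark 1.* Mastrogiacomo and Tarsia (2023) use controls in $L^k(ds\otimes d\mathbf P)$, a class too large for a pointwise principle. Take $b=0$, $\sigma=1$, $h=0$, $U=\mathbb R$, $\Pi=0$, $\gamma(y)=y$ and $f=-|s-t|^{1/(2k)}|u|$. The Hamiltonian vanishes at $s=t$, but $u(s)=(s-t)^{-1/(2k)}$ lowers the cost by $\varepsilon$.

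**Definition 4 (Regular point).** A point $(t,x)\in[0,T)\times I$ is *regular* if the following two conditions hold.

- **(R1)** $\displaystyle R_\varepsilon(t,x):=\frac1\varepsilon\,\mathbf E\int_t^{t+\varepsilon}\big(|\bar u(s)-\Pi(t,x)|\wedge1\big)\,ds\to0$ as $\varepsilon\downarrow0$.
- **(R2)** Either $n=1$ and $\bar\sigma(t,x)\ne0$, or $\bar\sigma\bar\sigma^{\mathsf T}$ is uniformly positive definite on some cylinder $\mathcal C_r(t,x)$.

Neither condition involves the preferences.

**Problem 1.** Characterize equilibrium at a regular point by a deterministic pointwise condition.

## 3. Some preliminary results

We use the following result of Briand et al. (2003).

**Lemma 1.** *Let $k\ge2$. A BSDE with a uniformly Lipschitz driver $F$ has a unique solution with $\|\sup|Y|\|_k+\|(\int|Z|^2)^{1/2}\|_k<\infty$, provided that its terminal value and $\int|F(s,0,0)|\,ds$ belong to $L^k$. Moreover, let such a pair satisfy $dY=-F\,ds+Z\,dW$ on $[a,a']\subseteq[0,T]$, with $|F|\le g+L(|Y|+|Z|)$. Then*
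$$\Big\|\sup_{[a,a']}|Y|\Big\|_k+\Big\|\Big(\int_a^{a'}|Z|^2ds\Big)^{1/2}\Big\|_k\le C_{k,L,T}\Big(\|Y(a')\|_k+\Big\|\int_a^{a'}g\,ds\Big\|_k\Big).$$

The next lemma collects classical facts. Part (a) is from Krylov (1980, Chap. 2). Part (b) is from Krylov and Safonov (1979); see also Krylov (2021, Theorem 3.10). Part (c) is Exercise 7.3.3 of Stroock and Varadhan (1979) with Girsanov's theorem; the continuity follows from uniqueness, tightness and (a). Part (d) is the interior estimate of Kruzhkov (1967).

**Lemma 2.** *Let $\Lambda\ge1$. The constants below depend only on $n$ and $\Lambda$. In (a) and (b), $X$ is an Itô process and $\tau$ is the exit time of $(s,X(s))$ from $\mathcal C_r=\mathcal C_r(\zeta)$, where $r\le1$. Until $\tau$, the drift is bounded by $\Lambda$ and the covariance matrix has eigenvalues in $[1/\Lambda,\Lambda]$.*

*(a) If the process starts at $\zeta=(t,x)$, then for Borel $g\ge0$,*
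$$\mathbf E\int_t^\tau g(s,X(s))\,ds\le Cr^2\Big(|\mathcal C_r|^{-1}\int_{\mathcal C_r}g^{n+1}\Big)^{1/(n+1)}.$$

*(b) If it starts in $\mathcal C_{r/4}$, it hits any closed set $A\subset\mathcal C_r$ with $|A|\ge|\mathcal C_r|/3$ before $\tau$ with probability at least $c>0$.*

*(c) Let $n=1$, and let $a,\beta$ be Borel functions of $(s,y)$ with $1/\Lambda\le a\le\Lambda$ and $|\beta|\le\Lambda$. The martingale problem for $\frac12a\partial_y^2+\beta\partial_y$ is well posed. Within this class, its solution is continuous under almost everywhere convergence of $(a,\beta)$.*

*(d) Let $a,\beta$ in (c) be smooth, and let $w_s+\frac12aw_{yy}+\beta w_y=0$ and $|w|\le1$ in $\mathcal C_1(0)$. Then $|w_y(0,0)|\le C$ and, for some $\alpha_0\in(0,1)$,*
$$|w(s,y)-w(0,0)-w_y(0,0)y|\le C(\sqrt s+|y|)^{1+\alpha_0}\quad\text{on }\mathcal C_{1/2}(0).$$

By Assumption 2 and the Yamada–Watanabe theorem in the form of Kallenberg (1996), $X^\zeta$ is a Borel function of $\zeta$ and of the Brownian increments. The family $(X^\zeta)$ is therefore strong Markov. All moments of $\sup|X^\zeta|$ are locally bounded in $\zeta$.

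**Proposition 1.** *Under Assumptions 1 and 2, let $\mathcal N$ be the set where (R1) fails. Then $\mathcal N$ is Borel and contains no continuity point of $\Pi$. Moreover:*

*(a) for every $\zeta$, we have $\mathbf P[(s,X^\zeta(s))\in\mathcal N]=0$ for almost every $s$;*

*(b) if $\bar\sigma\bar\sigma^{\mathsf T}$ is locally uniformly positive definite on an open set $O$, then Lebesgue-almost every point of $O$ is regular.*

*Proof.* The function $R_\varepsilon$ is Borel in $(t,x)$ and continuous in $\varepsilon$, so $\mathcal N$ is Borel. The assertion about continuity points is immediate.

(a) Apply Lebesgue's theorem to each path of $\bar u$. By Fubini's theorem, for almost every $s$,
$$i\int_s^{s+1/i}\big(|\bar u(r)-\bar u(s)|\wedge1\big)\,dr\to0\quad\text{a.s. as }i\to\infty.$$
Conditional dominated convergence and the Markov property give $R_{1/i}(s,\bar X(s))\to0$ a.s. Finally, $R_\varepsilon\le2R_{1/i}$ when $1/(i+1)<\varepsilon\le1/i$.

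(b) Let $(t,x)\in O$ be a Lebesgue point of $\Pi$ with respect to parabolic cylinders. Apply Lemma 2(a) with $g=|\Pi-\Pi(t,x)|\wedge1$ and $r=K\sqrt\varepsilon$, where $K>1$. For small $\varepsilon$ we have $\mathbf P[\tau<t+\varepsilon]\le C/K^2$. Hence $\limsup R_\varepsilon(t,x)\le C/K^2$, and $K$ is arbitrary. ∎

## 4. A pointwise maximum principle: necessary and sufficient conditions

Assumptions 1 and 2 are in force throughout. Fix a preference and an initial pair. Derivatives of the coefficients are evaluated along $(s,\bar X,\bar u,\bar Y,\bar Z)$. The next two definitions are those of Hu (2017), written for vector utilities.

**Definition 5 (Adjoint processes).** The first-order adjoint pair, with $p$ and $q^j$ in $\mathbb R^{m\times n}$, solves
$$dp=-g\,ds+q^jdW^j,\qquad p(T)=h_x(\bar X(T)),$$
where
$$g=pb_x+q^j\sigma^j_x+f_x+f_yp+f_{z^j}K^j,\qquad K^j=p\sigma_x^j+q^j.$$
The second-order pair takes values in the symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. It solves
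$$dP=-G\,ds+Q^jdW^j,\qquad P(T)=h_{xx}(\bar X(T)),$$
where
$$\begin{aligned}G[\xi]={}&2P[\xi,b_x\xi]+P[\sigma_x^j\xi]+2Q^j[\xi,\sigma_x^j\xi]+pb_{xx}[\xi]+q^j\sigma^j_{xx}[\xi]+f_yP[\xi]\\&+f_{z^j}\big(Q^j[\xi]+2P[\xi,\sigma_x^j\xi]+p\sigma^j_{xx}[\xi]\big)+\mathrm D^2f[(\xi,p\xi,K\xi)].\end{aligned}$$

By Lemma 1, both equations have unique solutions, with finite norms for every $k$.

**Definition 6 (Generalized Hamiltonian).** With $\delta\sigma=\sigma(s,x,u)-\sigma(s,x,\bar u)$, set
$$\mathcal H(s,x,u,y,z,p,q,P;\bar u)=pb(s,x,u)+q^j\sigma^j(s,x,u)+\tfrac12P[\delta\sigma^j]+f(s,x,u,y,z+p\,\delta\sigma).$$
Along the processes above, $\delta\mathcal H(s,u)$ denotes its value at $u$ minus its value at $\bar u(s)$.

The following expansion holds at every initial pair. It follows Peng (1990) and Hu (2017). We prove it in Appendix A, because we need vector utilities and uniformity in the deviation.

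**Lemma 3.** *Uniformly for $u$ in a bounded subset of $\mathscr U[t,T]$,*
$$Y^\varepsilon(t)-\bar Y(t)=\mathbf E\int_t^{t+\varepsilon}\delta\mathcal H(s,u(s))\,ds+o(\varepsilon).$$

Now keep the preference fixed and let the initial pair $\zeta$ vary. Denote by $v(\zeta)$, $\theta(\zeta)$ and $\Theta(\zeta)$ the deterministic initial values of $\bar Y$, $p$ and $P$. These functions are locally bounded by Lemma 1. They are Borel, since Picard iteration preserves measurable dependence on a parameter (Stricker and Yor, 1978).

Let $\tau$ be a stopping time. Conditionally on $\mathcal F_\tau$, the equations after $\tau$ are those started at $(\tau,\bar X(\tau))$ and driven by the shifted Brownian motion. By uniqueness, their solutions coincide, integrands included. The optional section theorem then gives, up to indistinguishability,
$$(\bar Y,p,P)(s)=(v,\theta,\Theta)(s,\bar X(s)). \tag{4}$$

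**Definition 7 (Backward field).** A locally bounded Borel map $\varphi:[0,T]\times I\to\mathbb R^l$ is a *backward field* if, for every $\zeta$,
$$d\varphi(s,X^\zeta(s))=-F^\zeta\,ds+\Psi^\zeta\,dW,\qquad \mathbf E\Big(\int|\Psi^\zeta|^2ds\Big)^2<\infty,$$
and the following bound holds. Each compact subset of $[0,T)\times I$ has a constant $\Lambda$, independent of $\zeta$, such that $|F^\zeta|\le\Lambda(1+|\Psi^\zeta|)$ while $(s,X^\zeta(s))$ lies in that subset.

By (4), $v$ and $\theta$ are backward fields, with integrands $\bar Z$ and $q$.

A bounded Borel function $w$ on a closed cylinder $\bar{\mathcal C}\subset[0,T)\times I$ is called *caloric* if $w(\zeta)=\mathbf E\,w(\tau,X^\zeta(\tau))$ for all $\zeta\in\mathcal C$, where $\tau$ is the exit time from $\mathcal C$. By the strong Markov property and optional section, $w(s,X^\zeta(s))$ stopped at $\tau$ is then a continuous martingale.

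**Definition 8 (Flat point).** A point $\zeta$ is *flat* if there are $\alpha,\rho\in(0,1)$ and $r_1,C_0>0$ with the following property. For each $r\le r_1$ and each caloric $w$ on $\bar{\mathcal C}_r(\zeta)$ with $|w|\le1$, some affine function $\ell$ of the space variable satisfies
$$|\nabla\ell|\le C_0/r,\qquad \sup_{\bar{\mathcal C}_{\rho r}(\zeta)}|w-\ell|\le\tfrac12\rho^{1+\alpha}.$$

The next two lemmas are the core of the paper. They are proved in Appendix B.

**Lemma 4.** *(a) Every regular point is flat, with any $\alpha\in(0,1)$.*

*(b) Let $n=1$. Suppose that $1/\Lambda\le|\bar\sigma|^2\le\Lambda$ and $|\bar b|\le\Lambda$ on $\bar{\mathcal C}_{r_1}(\zeta)\subset[0,T)\times I$, where $r_1\le1$. Then $\zeta$ is flat with this $r_1$, and $\alpha,\rho,C_0$ depend only on $\Lambda$.*

**Lemma 5.** *Let $\zeta=(t,x)$ be flat and let $\varphi$ be a backward field. Then $\varphi(t,\cdot)$ is differentiable at $x$, and there are $C,r_*>0$ such that*
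$$|\varphi_x(\zeta)|\le C,\qquad\sup_{(s,y)\in\bar{\mathcal C}_r(\zeta)}|\varphi(s,y)-\varphi(\zeta)-\varphi_x(\zeta)(y-x)|\le Cr^{1+\alpha}\quad(r\le r_*). \tag{5}$$
*These constants depend only on the dimensions, the constants of flatness, and bounds for $\varphi,\bar b,\bar\sigma,\Lambda$ on $\bar{\mathcal C}_{r_1}(\zeta)$. Moreover,*
$$\mathbf E\int_t^{t+\varepsilon}\big|\Psi^\zeta(s)-\varphi_x(\zeta)\bar\sigma(s,X^\zeta(s))\big|^2ds=o(\varepsilon). \tag{6}$$

At a flat point $(t,x)$, compute the fields $v,\theta,\Theta$ with the preference of the self $(t,x)$. Define the deterministic function
$$H_{t,x}(u)=\gamma_y(v)\cdot\mathcal H\big(t,x,u,v,v_x\bar\sigma,\theta,\theta_x\bar\sigma,\Theta;\Pi\big),\qquad u\in U,$$
where $v,v_x,\theta,\theta_x,\Theta,\bar\sigma,\Pi$ are evaluated at $(t,x)$. The $j$-th component of $\theta_x\bar\sigma$ is the derivative of $\theta$ in the direction $\bar\sigma^j$. The preference stays frozen when these derivatives are taken.

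**Theorem 1 (Maximum principle).** *Suppose that Assumptions 1 and 2 hold and that $(t,x)$ is regular. Let the self $(t,x)$ have any preference in the sense of Definition 2. Then*
$$\frac1\varepsilon\mathbf E\int_t^{t+\varepsilon}\Big(|\bar Z(s)-(v_x\bar\sigma)(t,x)|^2+|q(s)-(\theta_x\bar\sigma)(t,x)|^2\Big)ds\to0, \tag{7}$$
*and, uniformly on bounded subsets of $\mathscr U[t,T]$,*
$$J(u^\varepsilon;t,x)-J(\bar u;t,x)=\mathbf E\int_t^{t+\varepsilon}\big[H_{t,x}(u(s))-H_{t,x}(\Pi(t,x))\big]ds+o(\varepsilon). \tag{8}$$
*The following four conditions are equivalent.*

1. *$\Pi$ is an equilibrium at $(t,x)$.*
2. *Inequality (3) holds for every constant control $u\in U$.*
3. *$\Pi(t,x)\in\operatorname{arg\,min}_{u\in U}H_{t,x}(u)$.*
4. *For every bounded set $\mathscr B\subset\mathscr U[t,T]$,*
$$\liminf_{\varepsilon\downarrow0}\ \inf_{u\in\mathscr B}\frac{J(u^\varepsilon;t,x)-J(\bar u;t,x)}\varepsilon\ge0.$$

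*Proof.* By Lemma 4(a), the point is flat. Applying (6) to $v$ and $\theta$ shows that $\bar Z$ and $q$ are bounded in $L^2(\nu_\varepsilon)$ as $\varepsilon\downarrow0$. The growth conditions give
$$|\delta\mathcal H(s,u)|\le\Gamma(1+|u|)^{2L}\big(1+|\bar Z(s)|+|q(s)|\big), \tag{9}$$
where the random variable $\Gamma$ has all moments. Hence $\delta\mathcal H(s,u(s))$ is bounded in $L^{3/2}(\nu_\varepsilon)$, uniformly for $u$ in a bounded set $\mathscr B$. Lemma 3 gives $Y^\varepsilon(t)-\bar Y(t)=O(\varepsilon)$. Since $\gamma$ is $C^1$, uniformly on $\mathscr B$,
$$\frac{J(u^\varepsilon;t,x)-J(\bar u;t,x)}\varepsilon=\int\gamma_y(v(t,x))\cdot\delta\mathcal H(s,u(s))\,d\nu_\varepsilon+o(1). \tag{10}$$
So far we have used only flatness.

By (R1), $\bar u(s)\to\Pi(t,x)$ in $\nu_\varepsilon$-measure. The continuity of $\sigma$ and the moment bounds then give
$$\int|\bar\sigma(s,\bar X(s))-\bar\sigma(t,x)|^2\,d\nu_\varepsilon\to0. \tag{11}$$
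Together with (6), this proves (7).

The processes $\bar X,\bar Y,p,P$ are continuous. Thus every argument of $\mathcal H$ other than $u(s)$ converges in $\nu_\varepsilon$-measure to its value in the definition of $H_{t,x}$. The laws of $u(s)$ under $\nu_\varepsilon$ have bounded moments, uniformly on $\mathscr B$, and $\mathcal H$ is uniformly continuous on bounded sets. Therefore the integrand in (10), minus $H_{t,x}(u(s))-H_{t,x}(\Pi(t,x))$, tends to zero in measure, uniformly on $\mathscr B$. This difference is bounded in $L^{3/2}(\nu_\varepsilon)$, so (8) follows.

The implications $4\Rightarrow1\Rightarrow2$ are trivial, and (8) gives $2\Rightarrow3\Rightarrow4$. ∎

*Remark 2.* For $n=m=d=1$ and $\gamma(y)=y$, condition 3 is the third condition in Theorem 1 of Mastrogiacomo and Tarsia (2023). The constancy of $\bar Z(t;t)$ and $q(t;t)$, assumed there, is now the conclusion (7). If $\Pi$ is continuous and $\bar\sigma\bar\sigma^{\mathsf T}$ is everywhere invertible, Theorem 1 applies at every point.

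A discontinuous policy may violate (R1), for example on a switching curve. For a scalar state, continuity across selves takes care of such points. We say that the preferences are *continuous* if two conditions hold:

- $m$ is fixed, and each self has a neighbourhood in which a common $L$ can be used;
- the maps $f,\mathrm Df,\mathrm D^2f,h,h_x,h_{xx},\gamma_y$ depend continuously on the self, for uniform convergence on bounded sets.

No modulus of continuity is prescribed.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $n=1$, that $|\bar\sigma|$ is locally bounded away from zero on $[0,T)\times I$, and that the preferences are continuous. Then $H_{t,x}$ is defined at every point, and the following conditions are equivalent.*

1. *$\Pi$ is an equilibrium at every point of $[0,T)\times I$.*
2. *$\Pi(t,x)\in\operatorname{arg\,min}_{u\in U}H_{t,x}(u)$ for Lebesgue-almost every $(t,x)$.*

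*Proof.* By Lemma 4(b), every point is flat, with locally uniform constants. Proposition 1(b) and Theorem 1 give $1\Rightarrow2$. We prove the converse in three steps.

*Step 1: the fields of one self.* Let $\varphi$ be a backward field. Take nearby points $\zeta=(s,y)$ and $\zeta'=(s',y')$ with $s\le s'$, and put $r=|y-y'|+\sqrt{s'-s}$. Then $\bar{\mathcal C}_r(\zeta')\subset\bar{\mathcal C}_{2r}(\zeta)$. Comparing the two expansions (5) on the smaller cylinder gives $|\varphi_x(\zeta)-\varphi_x(\zeta')|\le Cr^\alpha$. So $\varphi$ and $\varphi_x$ are locally Hölder continuous.

For any initial pair and each fixed $s$, estimate (6) and the Markov property give
$$\mathbf E\Big[\int_s^{s+\varepsilon}|\Psi(r)-\varphi_x(s,\bar X(s))\bar\sigma(r,\bar X(r))|^2dr\,\Big|\,\mathcal F_s\Big]=o(\varepsilon)\quad\text{a.s.}$$
By Lebesgue's theorem and the conditional Fatou lemma,
$$\Psi(s)=(\varphi_x\bar\sigma)(s,\bar X(s)),\qquad ds\otimes d\mathbf P\text{-a.e.} \tag{12}$$
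This applies to $v$ and $\theta$. In particular, $q$ is bounded while $(s,\bar X(s))$ stays in a compact subset of $[0,T)\times I$. There $|G|\le C(1+|Q|)$, so $\Theta$ is also a backward field.

*Step 2: dependence on the self.* Fix $\zeta_0=(t,x)$. Write $\varphi^\iota=(v,\theta,\Theta)$ for the fields of the self $\iota$. For $\iota$ near $\zeta_0$, the constants in Step 1 are uniform. Hence the $\varphi^\iota$ are equicontinuous near $\zeta_0$.

Fix an initial pair $\zeta$ and let $\iota\to\zeta_0$. Apply Lemma 1 successively to the differences of the pairs $(\bar Y,\bar Z)$, $(p,q)$ and $(P,Q)$. At each stage, dominated convergence and the preceding stage show that the data converge in every $L^k$. Thus $\varphi^\iota(\zeta)\to\varphi^{\zeta_0}(\zeta)$, and by equicontinuity the convergence is uniform near $\zeta_0$. By (5),
$$|\varphi^\iota_x-\varphi_x^{\zeta_0}|(\zeta)\le \frac2r\sup_{\bar{\mathcal C}_r(\zeta)}|\varphi^\iota-\varphi^{\zeta_0}|+Cr^\alpha,$$
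so the derivatives also converge uniformly near $\zeta_0$.

*Step 3: conclusion.* Start the system at $\zeta_0$, with the preference of that self, and put $\zeta_s=(s,\bar X(s))$. By (4) and (12), the integrand in (10) is given by the same formula as
$$H_{\zeta_s}(u(s))-H_{\zeta_s}(\Pi(\zeta_s)),$$
except that it uses the preference and the fields of $\zeta_0$ instead of those of $\zeta_s$. By Step 2, the difference between the two tends to zero as $\zeta_s\to\zeta_0$, uniformly for bounded values of $u(s)$.

Under condition 2, the displayed quantity is nonnegative unless $\zeta_s$ belongs to a fixed Borel null set. By Lemma 2(a), the process spends no time in that set before it leaves a small cylinder based at $\zeta_0$. So the negative part of the integrand in (10) tends to zero in $\nu_\varepsilon$-measure. It is bounded in $L^{3/2}(\nu_\varepsilon)$, and (3) follows. ∎

We now show that (R2) cannot be omitted. Hamaguchi (2021, Example 2.4) gave an abstract two-parameter process with no diagonal. Here the obstruction arises from a control problem.

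**Theorem 3.** *There is a problem with $T=1$, $n=m=d=1$ and $I=\mathbb R$ that satisfies Assumptions 1 and 2, has a $C^\infty$ policy, and has continuous preferences depending only on $t$, with the following properties. There is a closed set $K\subset[0,1]$ with $|K|\ge2/3$ such that:*

1. *$\bar\sigma=0$ on $K\times\mathbb R$, and the integrands $\bar Z,q$ of every self vanish at the times in $K$;*
2. *for every $t\in K\cap[0,1)$ and every $x$, the value $\Pi(t,x)$ minimizes the Hamiltonian of the self $(t,x)$ at $s=t$, with $z=q=0$;*
3. *for almost every $t\in K$ and every $x$, the lower limit in (3) is $-\infty$ for some $u\in\mathscr U[t,1]$.*

*Proof.* *Construction.* Let $N_0=2$, $N_k=N_{k-1}^{16}$ and $\ell_k=4^{-k}/N_k$. For $k\ge1$ and $1\le i\le N_k$, put
$$I_{k,i}=(i/N_k-\ell_k,\ i/N_k),\qquad K=[0,1]\setminus\bigcup I_{k,i}.$$
Then $|K|\ge2/3$. Let $\chi_{k,i}$ be a smooth function with values in $[0,1]$, equal to $0$ outside $I_{k,i}$ and to $1$ on its middle third.

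Order the pairs $(k,i)$ lexicographically. Choose amplitudes $a_{k,i}>0$ decreasing so fast that $a=\sum a_{k,i}\chi_{k,i}$ is smooth, $a\le1/2$, and
$$\sum_{(k',i')>(k,i)}a_{k',i'}\le a_{k,i}\sqrt{\ell_k}=:1/\lambda_{k,i}. \tag{13}$$
For $t<1$, let $i_k(t)$ be the index $i$ with $(i-1)/N_k\le t<i/N_k$. Put $\psi_k(t)=\min\{1,\operatorname{dist}(t,N_k^{-1}\mathbb Z)/\ell_k\}$ and
$$\phi(t,y)=\sum_{k\ge1}\frac{\psi_k(t)}{N_{k-1}}\cos(\lambda_{k,i_k(t)}\,y).$$
This function is bounded and continuous. Take $U=[-1,1]\times\mathbb R$, $b=0$, $\sigma=u_1$ and $\Pi(s,x)=(a(s),x)$. The self $(t,x)$ has $h=0$, $\gamma(y)=y$ and
$$f=(u_1-a(s))^2+(s-t)(x-u_2)\,\phi(t,u_2),$$
where $x$ denotes the running state variable.

Then $\bar X(s)=x+\int_t^sa\,dW$, the processes $\bar Y,\bar Z,P$ vanish, and
$$p(s)=\mathbf E\Big[\int_s^1(r-t)\phi(t,\bar X(r))\,dr\,\Big|\,\mathcal F_s\Big].$$
A term $\cos(\lambda y)$ in $\phi$ contributes to $q(s)$ the quantity
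$$-\lambda a(s)\sin(\lambda\bar X(s))\,\mu_\lambda(s),\qquad\mu_\lambda(s)=\int_s^1(r-t)\exp\Big(-\frac{\lambda^2}2\int_s^ra^2\Big)dr\le1. \tag{14}$$
The resulting series converges in $L^2$, which proves assertion 1. The Hamiltonian in assertion 2 equals $u_1^2$, which proves that assertion.

Now choose $u(s)=(a(s)-\frac12\operatorname{sgn}q(s),\bar X(s))$. Then $\delta\mathcal H(s,u(s))\le\frac14-\frac12|q(s)|$. By Lemma 3, it remains to show that, for almost every $t\in K$,
$$\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\mathbf E\int_t^{t+\varepsilon}|q(s)|\,ds=\infty. \tag{15}$$

*Choice of $t$.* Put $d_k=N_{k-1}^{-2}$. Consider the following requirements: $\psi_k(t)=1$, $t+d_k\le1$, and $[t,t+d_k]$ meets no $I_{k',i}$ with $k'<k$. They fail on a subset of $K$ of measure at most $2\cdot4^{-k}+3/N_{k-1}$. By the Borel–Cantelli lemma, almost every $t\in K$ satisfies them for all large $k$.

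Fix such $t$ and $k$. Write $i=i_k(t)$, $\lambda=\lambda_{k,i}$ and $\varepsilon=1/N_k$. Then $I_{k,i}\subset[t,t+\varepsilon]$. We estimate the norm in $L^1(I_{k,i}\times\Omega)$ of each part of $q$.

*The $k$-th term.* By (13), $\lambda^2\int_t^{t+d_k}a^2\le4$. Hence $\mu_\lambda\ge cd_k^2$ on $I_{k,i}$. On the second half of the middle third of $I_{k,i}$, we have $\lambda a\ge\ell_k^{-1/2}$ and $\lambda^2\operatorname{Var}\bar X(s)\ge1/6$. Since $\bar X(s)$ is Gaussian, it follows there that
$$\mathbf E|\sin(\lambda\bar X(s))|\ge\mathbf E\sin^2(\lambda\bar X(s))\ge\tfrac12(1-e^{-1/3}).$$
So the norm of this term is at least $cN_{k-1}^{-1}d_k^2\sqrt{\ell_k}=c\,2^{-k}N_{k-1}^3\,\varepsilon$.

*The earlier terms.* For $k'<k$, (13) gives $\lambda_{k',i_{k'}(t)}\,a\le1$ on $I_{k,i}$. By (14), these terms have total norm at most $\varepsilon$.

*The later terms.* Their sum in $\phi$ is bounded by $2\varepsilon$. By the Itô isometry, their contribution to $q$ has norm at most $2\varepsilon$.

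Since $2^{-k}N_{k-1}^3\to\infty$, this proves (15). ∎

*Remark 3.* The example satisfies Assumptions 1 and 2 of Mastrogiacomo and Tarsia (2023). Their Lemma 2, which gives a finite limit in (3), therefore needs an additional hypothesis. So does the sufficiency part of their Theorem 1, read at a fixed initial pair with the natural value $q(t;t)=0$.

## 5. Application to portfolio management

Let $X$ be discounted wealth, and let $u\in U\subseteq\mathbb R$ be the amount held in a stock with excess return $\mu$ and volatility $\sigma>0$. Then
$$dX=\mu u\,ds+\sigma u\,dW.$$
The self $(t,x)$ has a terminal disutility $h$ as in Definition 2, the driver $f=-\beta y-\kappa z$, and $\gamma(y)=y$. The function $h$, the discount rate $\beta$ and the distortion of beliefs $\kappa$ may vary arbitrarily from one self to another.

Let $\mathbf E^\kappa$ denote expectation under the measure for which $W(s)+\kappa s$ is a Brownian motion. The adjoint equations give
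$$\theta(s,y)=e^{-\beta(T-s)}\mathbf E^\kappa h'(X^{s,y}(T)),\qquad\Theta(s,y)=e^{-\beta(T-s)}\mathbf E^\kappa h''(X^{s,y}(T)).$$
Substituting these into $H_{t,x}$, we obtain the following from Theorem 1.

**Corollary 1.** *Let $\Pi$ satisfy Assumption 2. Suppose that (R1) holds at $(t,x)$ and that $\Pi(t,x)\ne0$. Then $\theta_x(t,x)$ exists. Moreover, $\Pi$ is an equilibrium at $(t,x)$ if and only if, at this point,*
$$\big[(\mu-\sigma\kappa)\theta+\sigma^2\Pi\,\theta_x\big](u-\Pi)+\tfrac12\sigma^2\Theta\,(u-\Pi)^2\ge0\quad\text{for all }u\in U.$$
*For $U=\mathbb R$, this means that $\Theta\ge0$ and $(\mu-\sigma\kappa)\theta+\sigma^2\Pi\,\theta_x=0$.*

**Example 1.** Let $U=\mathbb R$, and let $\beta,\kappa,\ell$ be bounded Borel functions of $t$. Suppose that the self $(t,x)$ aims at the gain $\ell(t)$, so that $h(y)=\frac12(y-x-\ell(t))^2$. Put $\mu_t=\mu-\sigma\kappa(t)$. For a policy $\Pi(s,y)=\pi(s)$,
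$$\theta(s,y)=e^{-\beta(t)(T-s)}\Big(y-x-\ell(t)+\mu_t\int_s^T\pi(r)\,dr\Big),\qquad\Theta>0.$$
The condition of Corollary 1 becomes the Volterra equation
$$\sigma^2\pi(t)+\mu_t^2\int_t^T\pi(r)\,dr=\mu_t\,\ell(t),$$
which has a unique bounded Borel solution. That solution is an equilibrium at every $(t,x)$ such that $t$ is a right Lebesgue point of $\pi$ and $\pi(t)\ne0$.

## 6. Conclusions

At regular points of a feedback policy, the pointwise maximum principle needs no regularity across selves. The noise of the closed-loop system determines the initial values of the martingale integrands, for all preferences at once. Where the noise vanishes, the principle can fail.

Our theorems characterize equilibria and do not assert their existence. Two questions remain open in dimension $n\ge2$. The first is whether, at almost every point of a trajectory, invertibility of $\bar\sigma\bar\sigma^{\mathsf T}$ suffices for a pointwise principle. The second is whether Theorem 2 has an analogue for measurable diffusion matrices.

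## Appendix A. A proof of Lemma 3

It is enough to argue along arbitrary sequences $\varepsilon\downarrow0$ and $u=u_\varepsilon$ in the given bounded set. Put $E=[t,t+\varepsilon]$. We use three conventions.

- For random variables, $O(\cdot)$ and $o(\cdot)$ refer to every norm $\|\cdot\|_k$.
- $\Gamma$ denotes random variables that are $O(1)$.
- $\varrho$ denotes quantities bounded by some $\Gamma$ that tend to zero in measure.

Let $V=1+|\bar Z|+|q|+|Q|$ and $N=(1+|u|)^{2L}$. Dominated convergence and Hölder's inequality give
$$\int_EV^2ds=o(1),\qquad\int_EN^2ds=O(\varepsilon),\qquad\int_t^T|\varrho|V^2ds=o(1). \tag{16}$$

Set $\xi=X^\varepsilon-\bar X$ and write $d\xi=B\,ds+\Sigma^jdW^j$. The standard estimate for Lipschitz SDEs gives $\sup|\xi|=O(\sqrt\varepsilon)$. For $\eta=p\xi+\frac12P[\xi]$, Itô's formula gives $d\eta=A\,ds+\Xi^jdW^j$, where
$$\begin{aligned}\Xi^j&=p\Sigma^j+q^j\xi+P[\xi,\Sigma^j]+\tfrac12Q^j[\xi],\\ A&=pB+q^j\Sigma^j-g\xi+P[\xi,B]+\tfrac12P[\Sigma^j]+Q^j[\xi,\Sigma^j]-\tfrac12G[\xi].\end{aligned}$$
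Put $\hat Y=Y^\varepsilon-\bar Y-\eta$ and $\hat Z=Z^\varepsilon-\bar Z-\Xi$. Then
$$d\hat Y=-\big(\delta\mathcal H(s,u(s))\mathbf 1_E+R+S\big)ds+\hat Z\,dW,\qquad|S|\le L(|\hat Y|+|\hat Z|), \tag{17}$$
with
$$R=f(s,X^\varepsilon,u^\varepsilon,\bar Y+\eta,\bar Z+\Xi)-f(s,\bar X,\bar u,\bar Y,\bar Z)+A-\delta\mathcal H(s,u(s))\mathbf 1_E.$$
Taylor's formula gives $\hat Y(T)=\varrho|\xi(T)|^2=o(\varepsilon)$. We claim that $\int_t^T|R|\,ds=o(\varepsilon)$.

*On $E$.* Let $\delta b,\delta\sigma$ be the increments of $b,\sigma$ at $(s,\bar X(s))$ when $\bar u(s)$ is replaced by $u(s)$. Then $|B-\delta b|+|\Sigma-\delta\sigma|\le C|\xi|$. Consequently,
$$|\eta|\le\Gamma|\xi|,\qquad|\Xi-p\,\delta\sigma|\le\Gamma VN|\xi|.$$
Since $|g|\le\Gamma V$ and $|G|\le\Gamma V^2$, we also have
$$\big|A-p\,\delta b-q^j\delta\sigma^j-\tfrac12P[\delta\sigma^j]\big|\le\Gamma\big(VN|\xi|+V^2|\xi|^2\big).$$
By the bounds on $\mathrm Df$, the same estimate holds for $|R|$. The Cauchy–Schwarz inequality and (16) give $\int_E|R|\,ds=o(\varepsilon)$.

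*Outside $E$.* Here
$$B=b_x\xi+\tfrac12b_{xx}[\xi]+\varrho|\xi|^2,\qquad\Sigma^j=\sigma^j_x\xi+\tfrac12\sigma^j_{xx}[\xi]+\varrho|\xi|^2.$$
Thus $\Xi^j=K^j\xi+\Xi_2^j$, where
$$\Xi_2^j=\tfrac12\big(p\sigma^j_{xx}[\xi]+2P[\xi,\sigma_x^j\xi]+Q^j[\xi]\big)+\varrho|\xi|^2.$$
Put $w_1=(\xi,p\xi,K\xi)$ and $w_2=(0,\frac12P[\xi],\Xi_2)$. Expanding to second order in $w_1$ and to first order in $w_2$, the increment of $f$ in $R$ equals
$$\mathrm Df\,(w_1+w_2)+\tfrac12\mathrm D^2f[w_1]+\varrho\,(|w_1|^2+|w_2|).$$
After adding $A$, the terms linear in $\xi$ cancel by the definition of $g$. The quadratic terms cancel by the definition of $G$. What remains satisfies $|R|\le\varrho V^2|\xi|^2$, and (16) proves the claim.

Lemma 1, applied to (17) on $[t+\varepsilon,T]$, now gives $\hat Y(t+\varepsilon)=o(\varepsilon)$. The bound (9) uses only the growth conditions, and with (16) it gives $\int_E|\delta\mathcal H|\,ds=o(\sqrt\varepsilon)$. Lemma 1 on $E$ then yields
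$$\sup_E|\hat Y|+\Big(\int_E|\hat Z|^2ds\Big)^{1/2}=o(\sqrt\varepsilon).$$
Hence $\int_E|S|\,ds=o(\varepsilon)$. Integrate (17) over $E$ and take expectations. Since $\hat Y(t)=Y^\varepsilon(t)-\bar Y(t)$, the lemma follows. ∎

## Appendix B. Proofs of Lemmas 4 and 5

### Proof of Lemma 4(a)

Let $(t,x)$ be regular and put $\sigma_0=\bar\sigma(t,x)$. Take $r_k\downarrow0$ and caloric functions $w_k$ on $\bar{\mathcal C}_{r_k}(t,x)$ with $|w_k|\le1$. Rescale these cylinders parabolically to $\mathcal C_1=\mathcal C_1(0)$, keeping the name $w_k$.

Inside $\mathcal C_1$, the rescaled diffusions have coefficients bounded uniformly in $k$. Let $X_k$ be the one started at the origin. Relation (11) follows from (R1) alone. With Doob's inequality, it shows that $X_k$ converges in law to $\sigma_0W$ on $[0,1]$.

We first prove asymptotic equicontinuity. Along any subsequence,
$$\zeta_k,\zeta_k'\to(s_*,y_*)\in\mathcal C_1\quad\Longrightarrow\quad w_k(\zeta_k)-w_k(\zeta_k')\to0. \tag{18}$$

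*Step 1: the uniformly elliptic case.* In any subcylinder, $w_k$ lies on one side of the midpoint of its range on a set of at least half the measure. Apply Lemma 2(b) to a closed subset of that set and use optional stopping. The oscillation of $w_k$ decreases by the factor $1-c/2$ when the radius is divided by $4$. Hence the $w_k$ are locally Hölder continuous, uniformly in $k$, and (18) holds.

*Step 2: the case $n=1$, $\sigma_0\neq0$.* Suppose that, along a subsequence,
$$a_k:=w_k(\zeta_k)\ge w_k(\zeta'_k)+4\eta,\qquad 0<\eta\le\tfrac12.$$
We construct, at many scales, a curve on which $w_k$ is high and a curve on which it is low. We then show that $X_k$ crosses these curves too often.

Start the diffusion at $\zeta_k$. Let $\pi$ be the probability that $w_k$ stays above $a_k-\eta$ along it until the exit from $\mathcal C_1$. Optional stopping gives $a_k\le(1-\pi)(a_k-\eta)+\pi$, so $\pi\ge\eta/3$.

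Since the coefficients are bounded, there is $K>1$, independent of $k$, with the following property. For every starting point and every $\delta\le1$, the stopped diffusion moves by more than $(K-1)\delta$ within time $3\delta^2$ with probability less than $\eta/3$. Choose $\delta_0\le1$ such that
$$[s_*,s_*+2\delta_0^2]\times[y_*-(K+1)\delta_0,\ y_*+(K+1)\delta_0]\subset\mathcal C_1.$$
Fix an integer $N$. Put $\delta_i=2^{-i}\delta_0$ and $J_i=[s_*+\delta_i^2,s_*+2\delta_i^2]$. These intervals are disjoint.

For large $k$ and each $1\le i<N$, the two probability bounds show that some sample path from $\zeta_k$ stays within $K\delta_i$ of $y_*$ during $J_i$, with $w_k>a_k-\eta$ along it. Starting from $\zeta_k'$, we find in the same way a path in the same box along which $w_k<a_k-3\eta$.

Now take any continuous path that is below $y_*-K\delta_i$ at the beginning of $J_i$ and above $y_*+K\delta_i$ at its end. It meets both curves. Therefore $w_k$ oscillates along it by at least $2\eta$ during $J_i$.

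Let $A$ be the event that $X_k$ has not left $\mathcal C_1$ by time $s_*+\delta_N^2$ and is then within $\delta_N$ of $y_*$. Let $A_i\subset A$ be the event that, in addition, $X_k$ stays within $(K+1)\delta_i$ of $y_*$ from that time until the end of $J_i$ and makes the crossing just described.

For the limit process $\sigma_0W$, we have $\mathbf P[A]>0$. The Markov property and scaling give $\mathbf P[A_i]\ge2c\,\mathbf P[A]$, where $c>0$ depends only on $K$ and $|\sigma_0|$. These sets of paths have null boundary under the limit law. So, for $X_k$ with $k$ large,
$$\mathbf P[A_i]\ge c\,\mathbf P[A]>0\qquad(1\le i<N).$$

Let $M$ be the stopped martingale $w_k(s,X_k(s))$, and let $\Delta_iM$ be its increment over $J_i$. On $A_i$, the martingale moves during $J_i$ by at least $\eta$ from its value at the beginning of $J_i$. Doob's inequality and the orthogonality of increments give
$$(N-1)\,c\,\eta^2\,\mathbf P[A]\le\sum_{i=1}^{N-1}\mathbf E\big[\mathbf 1_A(\Delta_iM)^2\big]\le\mathbf P[A].$$
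This is impossible for large $N$, and (18) follows.

*Step 3: the limit.* By (18) and a diagonal argument, a subsequence of $(w_k)$ converges uniformly on compact subsets of $\mathcal C_1$ to a continuous function $w$.

The exit time from $\mathcal C_{3/4}$ is almost surely a continuous functional of the path of $\sigma_0W$. Hence the martingale property passes to the limit: $w(s,\sigma_0W(s))$, stopped at that time, is a martingale. The matrix $\sigma_0\sigma_0^{\mathsf T}$ is invertible, so the killed process has full support at each positive time before $9/16$. By continuity, $w$ coincides in $\mathcal C_{3/4}$ with the solution of
$$w_s+\tfrac12\operatorname{tr}(\sigma_0\sigma_0^{\mathsf T}w_{yy})=0$$
that has the same terminal and lateral values.

Interior estimates for this equation give a constant $C_0$, depending only on $\sigma_0$, and an affine function $\ell$ such that
$$|\nabla\ell|\le C_0,\qquad\sup_{\bar{\mathcal C}_\rho}|w-\ell|\le C_0\rho^2\quad(\rho\le1/2).$$
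Given $\alpha\in(0,1)$, fix $\rho\le1/2$ with $C_0\rho^2\le\frac14\rho^{1+\alpha}$. If no $r_1$ satisfied Definition 8 with these constants, there would be a sequence $(r_k,w_k)$ violating it. This contradicts the uniform convergence on $\bar{\mathcal C}_\rho$. ∎

### Proof of Lemma 4(b)

Rescale a caloric function $w$ with $|w|\le1$ to $\mathcal C_1$. By Step 1 above, it is continuous there. Extend the rescaled variance by $1$ and the rescaled drift by $0$ outside $\mathcal C_1$, and mollify both.

For the $i$-th mollified diffusion, let $w^i(\zeta)$ be the expected value of $w$ at the exit from $\mathcal C_{3/4}$. This is a classical solution in $\mathcal C_{3/4}$, bounded by $1$.

By Lemma 2(c), the mollified diffusions converge in law. Up to the exit time, the limit has the law of our diffusion, by localization of the martingale problem. The exit point is almost surely a continuous functional of a nondegenerate diffusion. Therefore $w^i\to w$ pointwise in $\mathcal C_{3/4}$.

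Apply Lemma 2(d), and pass to a subsequence along which $w^i_y(0,0)$ converges. We obtain an affine $\ell$ with $|\nabla\ell|\le C$ and $\sup_{\bar{\mathcal C}_\rho}|w-\ell|\le C\rho^{1+\alpha_0}$ for $\rho\le1/4$. Take $\alpha=\alpha_0/2$ and $\rho$ small. ∎

### Proof of Lemma 5

All cylinders are based at $\zeta$, and $\mathbb R^l$ carries the maximum norm.

*Step 1: energy estimate.* Let $\ell$ be affine with gradient $A$, and put $M=\sup_{\bar{\mathcal C}_r}|\varphi-\ell|$. Start the diffusion at any point of $\mathcal C_r$ and stop it at the exit time $\tau_r$.

Along it, $\varphi-\ell$ has martingale integrand $\Psi-A\bar\sigma$, and its drift is bounded by $C(1+|A|+|\Psi-A\bar\sigma|)$. Put $e^2=\mathbf E\int^{\tau_r}|\Psi-A\bar\sigma|^2ds$. The elapsed time is at most $r^2$, so the Itô isometry gives
$$e\le CM+Cr^2(1+|A|)+Cre.$$
For small $r$, it follows that
$$e\le C\big(M+r^2(1+|A|)\big). \tag{19}$$
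Let $w$ be the caloric function with the same exit values as $\varphi-\ell$. Then $|w|\le M$. Taking the expectation of the drift and using (19), we get
$$\sup_{\mathcal C_r}|\varphi-\ell-w|\le C\big(rM+r^2(1+|A|)\big). \tag{20}$$

*Step 2: iteration.* Let $\varrho_k=\rho^kr_*$, where $r_*\le\min\{r_1,1\}$ will be chosen small. Start with $\ell_0=0$. Given $\ell_k$, put $A_k=\nabla\ell_k$ and $M_k=\sup_{\bar{\mathcal C}_{\varrho_k}}|\varphi-\ell_k|$.

Apply flatness to each component of the function $w$ in (20), and add the resulting affine map to $\ell_k$. This defines $\ell_{k+1}$, with
$$M_{k+1}\le\big(\tfrac12\rho^{1+\alpha}+C\varrho_k\big)M_k+C\varrho_k^2(1+|A_k|),\qquad|A_{k+1}-A_k|\le CM_k/\varrho_k.$$
Put $B=\max\{1,M_0r_*^{-1-\alpha}\}$, and suppose that $M_i\le B\varrho_i^{1+\alpha}$ for all $i\le k$. Then $|A_k|\le CB\sum_i\rho^{i\alpha}$. Hence
$$M_{k+1}\le B\varrho_k^{1+\alpha}\big(\tfrac12\rho^{1+\alpha}+C'r_*^{1-\alpha}\big),$$
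where $C'$ does not depend on $B$ or $r_*$. Choose $r_*$ with $C'r_*^{1-\alpha}\le\frac12\rho^{1+\alpha}$.

By induction, $M_k\le B\varrho_k^{1+\alpha}$ for all $k$. The gradients $A_k$ converge to a matrix $A$, with $|A-A_k|\le CB\varrho_k^\alpha$. Also $|\ell_k(x)-\varphi(\zeta)|\le M_k$. This proves (5), with $\varphi_x(\zeta)=A$.

*Step 3: the integrand.* Start the diffusion at $\zeta$. By (5) and (19),
$$\mathbf E\int_t^{\tau_r}|\Psi^\zeta-A\bar\sigma|^2ds\le Cr^{2+2\alpha}.$$
Take $r=\varepsilon^\beta$ with $1/(2+2\alpha)<\beta<1/2$. The right-hand side is then $o(\varepsilon)$. For every $k$, the Burkholder–Davis–Gundy inequality gives $\mathbf P[\tau_r<t+\varepsilon]\le C_k(\sqrt\varepsilon/r)^k$, so this probability is $o(\varepsilon^2)$.

Finally, $\int_t^T|\Psi^\zeta-A\bar\sigma|^2ds$ is square integrable. By the Cauchy–Schwarz inequality, the event $\{\tau_r<t+\varepsilon\}$ contributes $o(\varepsilon)$ to (6). This proves (6). ∎

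## References

Alia, I., 2020. A PDE approach for open-loop equilibriums in time-inconsistent stochastic optimal control problems. arXiv:2008.05582.

Briand, P., Delyon, B., Hu, Y., Pardoux, E., Stoica, L., 2003. $L^p$ solutions of backward stochastic differential equations. Stochastic Process. Appl. 108, 109–129.

Caffarelli, L.A., 1989. Interior a priori estimates for solutions of fully nonlinear equations. Ann. of Math. 130, 189–213.

Ekeland, I., Pirvu, T.A., 2008. Investment and consumption without commitment. Math. Financ. Econ. 2, 57–86.

Hamaguchi, Y., 2021. Extended backward stochastic Volterra integral equations and their applications to time-inconsistent stochastic recursive control problems. Math. Control Relat. Fields 11, 433–478.

Hobson, D.G., 1998. Volatility misspecification, option pricing and superreplication via coupling. Ann. Appl. Probab. 8, 193–205.

Hu, M., 2017. Stochastic global maximum principle for optimization with recursive utilities. Probab. Uncertain. Quant. Risk 2, Paper No. 1.

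Hu, Y., Jin, H., Zhou, X.Y., 2012. Time-inconsistent stochastic linear-quadratic control. SIAM J. Control Optim. 50, 1548–1572.

Hu, Y., Jin, H., Zhou, X.Y., 2017. Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium. SIAM J. Control Optim. 55, 1261–1279.

Kallenberg, O., 1996. On the existence of universal functional solutions to classical SDE's. Ann. Probab. 24, 196–205.

Kruzhkov, S.N., 1967. Nonlinear parabolic equations in two independent variables. Trans. Moscow Math. Soc. 16, 355–373.

Krylov, N.V., 1980. Controlled Diffusion Processes. Springer, New York.

Krylov, N.V., 2021. On diffusion processes with drift in $L_{d+1}$. arXiv:2102.11465.

Krylov, N.V., Safonov, M.V., 1979. An estimate for the probability of a diffusion process hitting a set of positive measure. Dokl. Akad. Nauk SSSR 245, 18–20.

Lowther, G., 2009. Limits of one-dimensional diffusions. Ann. Probab. 37, 78–106.

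Lü, Q., Ma, B., Wang, H., 2026. Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.

Mastrogiacomo, E., Tarsia, M., 2023. Subgame-perfect equilibrium strategies for time-inconsistent recursive stochastic control problems. arXiv preprint, February 2023.

Peng, S., 1990. A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim. 28, 966–979.

Possamaï, D., Rodriguez Polo, M., 2026. Here, there and everywhere: state-dependent time-inconsistent stochastic control. arXiv:2603.22022.

Stricker, C., Yor, M., 1978. Calcul stochastique dépendant d'un paramètre. Z. Wahrsch. Verw. Gebiete 45, 109–133.

Stroock, D.W., Varadhan, S.R.S., 1979. Multidimensional Diffusion Processes. Springer, Berlin.

Strotz, R.H., 1955. Myopia and inconsistency in dynamic utility maximization. Rev. Econ. Stud. 23, 165–180.

Wang, L., 1992. On the regularity theory of fully nonlinear parabolic equations: II. Comm. Pure Appl. Math. 45, 141–178.

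Wang, Z., Yu, X., Zhang, J., Zhou, Z., 2026. Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321.

Yan, W., Yong, J., 2019. Time-inconsistent optimal control problems and related issues. In: Modeling, Stochastic Control, Optimization, and Applications. Springer, pp. 533–569.
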